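# Faster Algorithms for the Knapsack Problem with Bounded-Treewidth and Chordal Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the knapsack problem with a conflict graph, the packed items must form an independent set. Pferschy and Schauer solved this problem on graphs of bounded treewidth and on chordal graphs in time quadratic in the total profit. We bring the exponent of the numerical parameter arbitrarily close to one. Let $n$ be the number of items, let all data be integral, and let $U$ be the smaller of the capacity and the optimal profit. For every fixed treewidth we give an exact algorithm with running time $(nU)^{1+o(1)}$ and, for every fixed $\delta>0$, a fully polynomial time approximation scheme (FPTAS) with running time $O((n/\varepsilon)^{1+\delta})$. For chordal graphs we obtain the bounds $(nU)^{1+\delta}$ and $(n/\varepsilon)^{1+\delta}$, each multiplied by a power of the clique number whose exponent depends only on $\delta$. All algorithms are deterministic.

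## 1 Introduction

An instance of the *knapsack problem with conflict graph* (KCG) consists of $n$ items with integer profits $p_i\ge1$ and integer weights $w_i\ge0$, an integer capacity $c$, and a graph $G=(V,E)$ with $m$ edges whose vertices are the items. Adjacent items exclude each other, so the task is

$$\max\Big\{\sum_i p_ix_i \;:\; \sum_i w_ix_i\le c,\quad x_i+x_l\le1\ \ \forall\,(i,l)\in E,\quad x\in\{0,1\}^n\Big\}.$$

We assume $w_i\le c$ for all $i$. We write OPT for the optimal value and put $P=\sum_ip_i$ and $U=\min\{c,\mathrm{OPT}\}$. Arithmetic operations have unit cost, logarithms are binary, and in running times we assume $n,U\ge4$.

KCG contains the independent set problem and is therefore strongly NP-hard. Pferschy and Schauer [14] solved it in $O(nP^2)$ time for bounded treewidth and in $O((n+m)P^2)$ time for chordal graphs, and deduced an FPTAS for both classes. Without conflicts, classical dynamic programming needs only $O(nU)$ time. The quadratic term arises at the branching nodes of a decomposition, where two tables are combined by a $(\min,+)$-convolution.

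We show that these particular convolutions can be computed in time almost linear in the length of the tables. The reason is that the table entries are built from optimal solutions of subproblems. Table 1 lists the resulting exact algorithms, which are derived in Sections 2 and 3. Section 4 bounds their memory.

| conflict graph | Pferschy and Schauer [14] | method of Kumabe et al. [11] | this paper |
|---|---|---|---|
| tree | $O(nP^2)$ | $O(n^{1.585}U)$ | $(nU)^{1+o(1)}$ |
| fixed treewidth $k$ | $O(nP^2)$ | $n^{O(k)}U$ | $(nU)^{1+o(1)}$ |
| chordal, clique number $\omega\ge2$ | $O((n+m)P^2)$ | $n^{O(\log\omega)}U$ | $\omega^{O(\log(1/\delta))}(nU)^{1+\delta}$ |

*Table 1: Exact algorithms. Here $\delta\in(0,1/2]$ is any constant.*

Rounding the profits would turn the exact algorithm into an FPTAS with running time about $n^2/\varepsilon$. In Section 5 a separate argument gives $O((n/\varepsilon)^{1+\delta})$ for fixed treewidth and fixed $\delta>0$. For chordal graphs the same bound holds up to a power of $\omega$ depending on $\delta$. Under the Strong Exponential Time Hypothesis, the exponents of $U$ and $1/\varepsilon$ cannot be smaller than one.

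The closest earlier work is by Kumabe, Maehara and Sin'ya [11]. They avoid convolutions by passing a table down the tree as an argument of the recursion, and obtain $O(n^{\log3}c)$ time for KCG on trees, with an analogous bound for profits. Their exponent of $n$ grows with the number of transitions of the dynamic program. The last two entries of their column in Table 1 are what this gives on tree-decompositions. Their bounds are exactly linear in $U$, so they remain preferable when $U$ is extremely large compared with $n$. Other work extends [14] to further graph classes, such as weakly chordal graphs [15] and graphs of bounded clique-width [10].

A second route is to speed up general convolutions. Following Alman and Vassilevska Williams [2], integer $(\min,+)$-convolution of length $N$ takes $\tilde O(N^\alpha)$ time for some $\alpha<2$. The smallest value we know for the usual cost models is Liu's $1.834$, as reported in [16]. For bounded treewidth, direct substitution gives $\tilde O(nU^\alpha)$ or $\tilde O(P^\alpha)$ time, and an FPTAS with running time $\tilde O(n/\varepsilon^\alpha)$. The bound $\tilde O(P^\alpha)$ can be better than ours when $P$ is close to $n$. Without conflicts there are schemes with running times $\tilde O(n+\varepsilon^{-2})$ [7, 12] and $\tilde O(n+\varepsilon^{-\alpha})$ [8], and [7] asks whether $\tilde O(n/\varepsilon)$ is possible.

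Several of our ingredients come from earlier work. Passing tables down the recursion, with one call shared by all states of a child, is taken from [11]. Their algorithm for packing several subtrees also has a recurrence of the same shape as ours. The inheritance of lexicographic optimality by partial solutions underlies the witness propagation of Deng, Mao and Zhong [9]. Splitting a relation by degrees is familiar from cycle detection [3] and database joins [13]. Treating the case of many witnesses by a hitting set is standard for shortest paths [17].

## 2 Graphs of Bounded Treewidth

A *tree-decomposition* of $G$ is a tree whose nodes $t$ carry bags $V_t\subseteq V$. Every edge must lie within a bag, and the bags containing any given vertex must form a nonempty subtree. The treewidth is at most $k$ if all bags can be chosen of size at most $k+1$. For fixed $k$, such a decomposition with $O(n)$ nodes can be found in linear time [6].

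We only use a bound $S\ge2$ on the number of independent subsets of a bag. For treewidth $k$ we can take $S=2^{k+1}$.

### 2.1 Schemes and Partial Solutions

A *scheme* is a rooted tree $T$ in which every inner node $t$ has two children $t_1,t_2$, together with the following data:

- a finite nonempty set $Q_t$ of *states* for each node $t$;
- a set $R_t\subseteq Q_t\times Q_{t_1}\times Q_{t_2}$ of *rules* for each inner node, with $R_t=\emptyset$ for leaves;
- a nonnegative profit and weight for each state of each leaf.

A *run at $t$* assigns states to all nodes of the subtree $T(t)$ so that the states of every inner node and its children form a rule. Its profit and weight are the sums over the leaves, and its *state* is the state of $t$. For a run $y$ at an inner node $t$, we write $y_1,y_2$ for its restrictions to $T(t_1),T(t_2)$. A scheme *represents* an instance of KCG if the runs at the root correspond to the independent sets of $G$, with the same profits and weights.

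Put $\sigma_t=|Q_t|+|R_t|$, $\sigma=\max_t\sigma_t$ and $s_t=\sum_{u\in T(t)}\sigma_u$. Let $s$ be the value of $s_t$ at the root, $h$ the height of $T$, and $B$ the largest sum of the $\sigma_u$ along a path from the root to a leaf.

Every rooted tree-decomposition yields a scheme as follows. Replace each node with $d$ children by a path of $d+1$ copies of it. For $i\le d$, the children of the $i$-th copy are the $i$-th original child and the next copy. The last copy is a leaf. Assign every item to one leaf whose bag contains it.

The states of a node are the independent subsets of its bag. A triple of states is a rule if the parent agrees with each child on their common vertices. A leaf state has the profit and weight of those of its items that are assigned to this leaf. The bags containing a vertex are connected, so a run at the root selects each vertex consistently. Every edge lies in a bag, so the selected set is independent. Conversely, each independent set defines a run. Hence the scheme represents the instance.

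The next lemma uses the usual balancing of tree-decompositions (cf. [5]).

**Lemma 1** *Suppose a tree-decomposition with $O(n)$ nodes and at most $S$ independent subsets per bag is given. In time $S^{O(1)}n\log n$ we can construct a representing scheme with $O(n)$ nodes, $h=O(\log n)$ and $\sigma=S^{O(1)}$.*

**Proof:** By copying nodes we may assume that the decomposition tree has maximum degree three. We split it recursively into connected pieces $\Pi$, each with a set $\partial\Pi$ of at most three outside neighbours. If $|\partial\Pi|\le2$, let $u_\Pi$ be a centroid of $\Pi$. If $|\partial\Pi|=3$, let $u_\Pi\in\Pi$ be the node where the paths between the three neighbours meet. The children of $\Pi$ are the at most three components of $\Pi-u_\Pi$. In the second case each has at most two outside neighbours. Thus the size of a piece halves at least every two levels.

Give $\Pi$ the union of the bags of $u_\Pi$ and $\partial\Pi$. Every old bag is contained in a new one. Let $T_v$ be the set of old nodes containing a vertex $v$, and suppose $v$ lies in the bag of $\Pi$. Either $T_v$ meets $\partial\Pi$, and then $v$ also lies in the bag of the parent of $\Pi$, or $u_\Pi\in T_v\subseteq\Pi$, which holds for only one piece. So the pieces form a tree-decomposition of height $O(\log n)$.

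Each new bag has at most $S^4$ independent subsets. The construction preceding the lemma gives the scheme. □

A *configuration* is a set of runs, possibly empty, on pairwise disjoint subtrees. Its profit and weight are the sums over its runs. Its *type* lists the top node and the state of each run. We denote unions of configurations by tuples such as $(x,z,y)$.

A *part* of a configuration is obtained by repeatedly deleting a run or replacing a run $y$ by $y_1,y_2$. Let $X$ be a part of $Y$, and let $X'$ have the same type as $X$. Overwriting $X$ by $X'$ gives a configuration $Y'$ of the same type as $Y$, with

$$p(Y')-p(Y)=p(X')-p(X),\qquad w(Y')-w(Y)=w(X')-w(X).\tag{1}$$

Our tables are indexed by a *key* and minimize a *cost*. The pair (key, cost) is either $(p,w)$ or $(w,-p)$. Fix a bound $K\ge1$ on the keys and a linear order on each $Q_t$. Configurations of one type are ordered by cost. Ties are broken lexicographically by their sequences of states, read in preorder of $T$. A configuration is *optimal* if its key is at most $K$ and it comes first among all configurations of its type and key.

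**Lemma 2** *Every part of an optimal configuration is optimal.*

**Proof:** Keys are nonnegative, so a part $X$ of an optimal $Y$ has key at most $K$. Suppose that some $X'$ of the same type and key precedes $X$. By (1), overwriting $X$ by $X'$ preserves the type and key of $Y$. It either lowers the cost, or preserves the cost and makes the sequence of states lexicographically smaller. Both contradict the optimality of $Y$. □

The operation Reduce takes a set of configurations, discards those with key above $K$, and keeps only the first of each type and key. It never discards an optimal configuration.

### 2.2 The Algorithm

Suppose we want all optimal pairs $(x,y)$ from two tables of length $K$. By Lemma 2, such a pair also has optimal parts $(x,y_1)$ and $(x,y_2)$, and there are at most $K+1$ of these per type. If $y_1$ occurs in at most $\sqrt K$ table entries $y$, we can try all extensions of $(x,y_1)$. Only about $\sqrt K$ runs $y_1$ occur more often, and we can try all of them as extensions of $(x,y_2)$. This leaves $O(K^{3/2})$ candidates per rule. Trying the extensions is again a problem of the same form, so the argument can be iterated.

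Fix an integer $j\ge1$, and put $D=\lceil(K+1)^{2^{-j}}\rceil$ and $N_i=D^{2^i}$. Then $N_j\ge K+1$. A call Join$(t,L,F,i)$ is *admissible* if:

- $L$ is a set of at most $K+1$ configurations $(z,y)$, where all $z$ have one type and $y$ is a run at $t$;
- each $z$ occurs in at most $N_i$ members of $L$;
- $F$ is a set of at most $K+1$ configurations $(x,z)$ of one type, on subtrees disjoint from $T(t)$, where $x$ is a run.

We write $F\bowtie L=\{(x,z,y):(x,z)\in F,\ (z,y)\in L\}$.

---

**Algorithm 1** Join$(t,L,F,i)$

1. If $i=0$ or $t$ is a leaf, return Reduce$(F\bowtie L)$.
2. Put $(z,y)\in L$ into $L^{(1)}$ if at most $N_{i-1}$ members of $L$ have the same $(z,y_1)$. Otherwise put it into $L^{(2)}$.
3. For $e=1,2$, with $\bar e=3-e$:
   - (a) Let $F_e=\text{Join}(t_e,\{(z,y_e):(z,y)\in L^{(e)}\},F,i)$.
   - (b) For each rule $\rho=(q,q_1,q_2)\in R_t$, let
   $$L'=\{((z,y_e),y_{\bar e}):(z,y)\in L^{(e)},\ y\text{ uses }\rho\text{ at }t\},$$
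   $$F'=\{(x,(z,u)):(x,z,u)\in F_e,\ u\text{ has state }q_e\}.$$
   Call Join$(t_{\bar e},L',F',i-1)$. Turn each returned configuration into a triple $(x,z,y)$ by reassembling $y$ with $\rho$.
4. Apply Reduce to the triples obtained in 3(b) and return the result.

---

The full algorithm, AlgJoin, computes a table $A_t$ of runs for each node, from the leaves upwards. For a leaf, $A_t$ contains all runs with key at most $K$. For an inner node and each rule $(q,q_1,q_2)\in R_t$, it calls Join$(t_2,L,F,j)$ with empty $z$. Here $F$ consists of the runs in $A_{t_1}$ with state $q_1$, and $L$ of the runs in $A_{t_2}$ with state $q_2$. Each returned pair becomes a run at $t$ with state $q$. Applying Reduce to all these runs gives $A_t$.

**Theorem 1** *For every node $t$, the table $A_t$ computed by AlgJoin is the set of optimal runs at $t$.*

**Proof:** We first show, by induction on the height of $t$, that an admissible call returns a subset of $F\bowtie L$ containing all optimal members of $F\bowtie L$. This is clear for step 1.

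*Admissibility.* The calls in 3(a) are admissible, since projection does not increase any of the relevant cardinalities. In 3(b) we have $|L'|\le|L|$. Also $|F'|\le K+1$, because $F_e$ is reduced and $F'$ has a single type.

For $e=1$, each $(z,y_1)$ occurs in at most $N_{i-1}$ members of $L'$ by step 2. For $e=2$, fix $z$. Every $y_1$ that occurs with $z$ in $L^{(2)}$ accounts for more than $N_{i-1}$ of the at most $N_i=N_{i-1}^2$ members of $L$ containing $z$. There are therefore fewer than $N_{i-1}$ such runs $y_1$. Hence each $(z,y_2)$ occurs in fewer than $N_{i-1}$ members of $L'$.

*Output.* All returned triples belong to $F\bowtie L$ by construction. Let $(x,z,y)\in F\bowtie L$ be optimal, with $(z,y)\in L^{(e)}$. By Lemma 2, $(x,z,y_e)$ is optimal, so it lies in $F_e$. For the same reason $(x,z,y_e,y_{\bar e})$ is optimal, so it is returned by the call in 3(b) for the rule of $y$. Thus $(x,z,y)$ is produced, and it survives step 4.

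*Tables.* Assume the theorem for $t_1$ and $t_2$. The calls made for $t$ are admissible because $N_j\ge K+1$. If $y$ is an optimal run at $t$, then $y_1$, $y_2$ and $(y_1,y_2)$ are optimal, so $y$ is found. Since all optimal runs are present, Reduce removes all others. □

**Theorem 2** *Given a representing scheme and an integer $j\ge1$, KCG can be solved in time*

$$O\big(j\,s\,(B+1)^j\,U^{1+2^{-j}}\log(sU)\big).$$

**Proof:**

*Data Structures.* Each run in a table is stored as a record containing its state, key and cost, pointers to its two restrictions, and its lexicographic rank in the table. The restrictions belong to the tables of the children by Lemma 2. The ranks are found by sorting on the state and the ranks of the restrictions.

A configuration handled by Join consists of at most $j+2$ such records, so two configurations can be compared in $O(j)$ time. With balanced search trees, creating, looking up or inserting a configuration takes $O(j\log(sK))$ time. We call this an *operation*.

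*Time Complexity.* A call with $i=0$ takes $O(DK)$ operations. A call with $i\ge1$ at node $t$ takes $O(\sigma_tK)$ operations outside its recursive calls, if reading an output is charged to the call that produced it. This includes leaves, where each $z$ has at most $|Q_t|$ extensions.

Let $\tau_i(t)$ be the largest total cost of a call, in units of $O(DK)$ operations. Then $\tau_0(t)\le1$, and for $i\ge1$

$$\tau_i(t)\le\sigma_t+\sum_{e=1,2}\big(\tau_i(t_e)+|R_t|\,\tau_{i-1}(t_e)\big),$$

where the sum is absent for leaves. We claim that $\tau_i(t)\le3s_t(B+1)^{i-1}$ for $i\ge1$. For $i=1$ this follows by summing over $T(t)$. Exchanging the order of summation shows that $\sum_{u\in T(t)}\sigma_us_u\le Bs_t$. For $i\ge2$, induction therefore gives

$$\tau_i(t)\le s_t+3(B+1)^{i-2}\sum_{u\in T(t)}\sigma_us_u\le3s_t(B+1)^{i-1}.$$

All calls of AlgJoin together cost at most $\sum_t3\sigma_ts_t(B+1)^{j-1}\le3s(B+1)^j$ units. Since $D=O(K^{2^{-j}})$, this is the claimed bound with $K$ in place of $U$.

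*Choice of $K$.* Let $p_{\max}=\max_ip_i\le\mathrm{OPT}$. Try $K=2p_{\max},4p_{\max},\dots$ with profits as keys, as long as $K<c$. Let $v$ be the largest profit of a run of weight at most $c$ in the root table.

If $\mathrm{OPT}>K$, deleting items one by one from an optimal solution gives a feasible solution with profit in $(K-p_{\max},K]$. So $v\le K-p_{\max}$ certifies that $v=\mathrm{OPT}$, and we stop. This happens as soon as $K\ge\mathrm{OPT}+p_{\max}$, so $K$ stays below $4\,\mathrm{OPT}$.

If $K\ge c$ is reached first, we run AlgJoin once with weights as keys and $K=c$. In both cases the bounds used sum to $O(U)$. An optimal item set is recovered by following the pointers to the leaves. □

**Theorem 3** *For all fixed $k$ and $j\ge1$, KCG on graphs of treewidth at most $k$ can be solved in time $O(nU^{1+2^{-j}}\log^jn\,\log(nU))$. For fixed $k$ it can also be solved in time*

$$nU\,(\log n)^{O(\log\log U)}=(nU)^{1+o(1)}.$$

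**Proof:** Lemma 1 gives $s=O(n)$ and $B=O(\log n)$, and we apply Theorem 2. For the second bound take $j=\lceil\log\log U\rceil$, so that $U^{2^{-j}}\le2$. □

## 3 Chordal Conflict Graphs

A graph is *chordal* if it has no induced cycle of length four or more. It then has a *clique tree*, that is, a tree-decomposition whose at most $n$ bags are the maximal cliques. A clique tree can be computed in $O(n+m)$ time [4]. If $\omega$ is the clique number, then $m\le n\omega$, and each bag has at most $\omega+1$ independent subsets.

**Theorem 4** *For every fixed $j\ge1$, KCG on chordal graphs with clique number $\omega\ge2$ can be solved in time*

$$O\Big(\min\big\{(n\omega)^{j+1},\ \omega^{O(j)}\,n\log^jn\big\}\cdot U^{1+2^{-j}}\log(nU)\Big).$$

**Proof:** Lemma 1 with $S=\omega+1$ gives $s=\omega^{O(1)}n$ and $B=\omega^{O(1)}\log n$. Theorem 2 then yields the second bound.

For the first bound, subdivide each edge of the clique tree by a node whose bag is the intersection of the two cliques. Construct the scheme without balancing. Each inner node has one child with the same bag and one child whose bag is a subset or a superset of it. A rule is determined by the state on the largest of the three bags, so $\sigma_t\le2(\omega+1)$. Hence $B\le s=O(n\omega)$, and Theorem 2 applies again. □

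The entry in Table 1 is the case $j=\lceil\log(2/\delta)\rceil$. When $\omega$ is large, the smaller exponent of $U$ comes with a larger polynomial in $n$ than in [14]. The improvement then concerns instances with large numbers.

## 4 Space Requirements

The tables of AlgJoin occupy $O(sU)$ words. The calls of Join that are active at any moment belong to distinct nodes on one path of $T$. We carry out Reduce while the candidates are being generated. A call at $t$ then holds $O(\sigma_tU)$ configurations, in addition to the outputs of its calls in step 3(a). Each configuration needs $O(\min\{j,h\}+1)$ words.

The total is $O(jsU)$ words. This is $O(n\omega U)$ for the first bound in Theorem 4. For fixed treewidth, the active calls need only $O(U\log^2n)$ words for any $j$. Both bounds of Theorem 3 are therefore attained in $O(nU)$ space, including the recovery of an optimal item set. We do not match the reduced space bound $O(n+P\log n)$ of [14].

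## 5 Approximation Results

An *$\eta$-cover* of a type is a list $A$ of configurations of that type with the following property. For every configuration $Y$ of the type, some $Y'\in A$ satisfies $w(Y')\le w(Y)$ and $p(Y')\ge(1-\eta)p(Y)$.

We compute small covers from the leaves upwards. Lemma 2 fails for covers, so a discarded partial solution may have been needed. We therefore discard a partial solution only when many others are almost as good. A small hitting set of these alternatives is then processed in a further round.

Throughout this section we use the scheme of Lemma 1. Fix $\beta\in(0,1]$ and put

$$J=\lceil2/\beta\rceil,\qquad\Lambda=(h+1)^J.$$

The parameters $W$ and $1/\eta$ below are assumed to be polynomial in $n/\varepsilon$. In this section $\tilde O$ hides factors polynomial in $S$ and $\log(n/\varepsilon)$, whose degree may depend on $\beta$. Runs are again records with pointers to their restrictions. Different records are counted as different runs, even if they describe the same states.

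We use the standard greedy bound for hitting sets. Suppose at most $\Xi$ sets are given, each containing at least $d$ of $N$ elements. Some element lies in at least a $d/N$ fraction of them. Repeatedly choosing a most frequent element gives a hitting set of size at most $(N/d)(1+\ln\Xi)$, in time near-linear in the total size of the sets.

### 5.1 Combining a List with a Cover

In this subsection the profits of the leaf states may be arbitrary nonnegative rationals.

**Lemma 3** *Let $W\ge2$ be an integer and $0<\eta<1$. Let $A$ be an $\eta$-cover of the runs at $t$ with state $q$. Let $F$ be a set of at most $W+1$ objects, each with a weight and an integer profit in $[0,W]$. In time $\tilde O(|A|+s_tW^{1+2\beta})$ we can compute a subset of $F\times A$ with the following property. For every $x\in F$ and every run $y$ at $t$ with state $q$, it contains a pair of weight at most $w(x)+w(y)$ and profit at least*

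$$v-J(\eta v+2\Lambda+2),\qquad\text{where }v=\min\{W,\ p(x)+p(y)\}.$$

We first describe the procedure used in the proof. The *index* of a configuration $Y$ is $\lfloor p(Y)\rfloor$. A *representative* of $Y$ is a configuration with the same type and index and no greater weight. A list is *thin* if it has at most one member of each type and index. The operation Thin keeps a lightest member of each type and index. We put

$$\Xi=s\,(1+h\sigma)^J\sigma\,(2W+h+1),\qquad D=\lceil2(1+\ln\Xi)W^\beta\rceil=\tilde O(W^\beta).$$

The procedure Link$(t,L,Z)$ receives a thin list $L$ of configurations $(z,y)$, where all $z$ have one type and $y$ is a run at $t$. It gives each $Y\in L$ a *predecessor* in another list and a set $\Gamma(Y)\subseteq F$ of *partners*. The thin list $Z$ must contain a representative of every $z$, and its members must already have their partners. Calls with empty $L$ are omitted.

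---

**Algorithm 2** Link$(t,L,Z)$

1. If $t$ is a leaf, let the predecessor of each $(z,y)$ be the representative of $z$ in $Z$, and go to step 6.
2. Group the members $(z,y)$ by the type and index of $(z,y_1)$. Sort each group by the weight of $(z,y_1)$. Its first $D$ members are *early*, and any others are *late*.
3. Greedily choose a set $H$ of runs such that every group with late members has an early member $(z^*,y^*)$ with $y^*\in H$. Fix one such member in each of these groups. The *substitute* of a late member $(z,y)$ of the group is $((z^*,y_2),y_1^*)$.
4. Make the following calls in order.
   - (a) Link$(t_1,L_1,Z)$, where $L_1=\text{Thin}\{(z,y_1):(z,y)\text{ early}\}$.
   - (b) Link$(t_2,L_2,Z)$, where $L_2=\text{Thin}\{(z^*,y_2):(z,y)\text{ late}\}$.
   - (c) For each $q'\in Q_{t_2}$, Link$(t_1,L^{q'},L_2)$, where $L^{q'}$ is obtained by applying Thin to the substitutes whose $y_2$ has state $q'$.
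5. The predecessor of an early $(z,y)$ is the representative of $(z,y_1)$ in $L_1$. The predecessor of a late member is the representative of its substitute in the appropriate $L^{q'}$.
6. Form all pairs $(x,Y)$ in which $Y\in L$ and $x$ is a partner of the predecessor of $Y$. Put them into buckets by the type of $Y$ and the value $p(x)+\lfloor p(Y)\rfloor$. Keep up to $D$ lightest pairs in each bucket, and let $\Gamma(Y)=\{x:(x,Y)\text{ is kept}\}$. Whenever a bucket loses a pair, *record* the set of objects $x$ in its kept pairs.

---

The recursive calls meet the requirements on their arguments. Each recorded set has exactly $D$ elements. Indeed, within a bucket $x$ determines the index of $Y$, and hence $Y$ itself.

**Proof of Lemma 3:** Apply Thin to the members of $A$ with profit at most $W$, and call the result $L_0$. A *round* is the call Link$(t,L_0,\{\emptyset\})$, with empty $z$ and $\Gamma(\emptyset)=F$.

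Lists do not grow in the recursion, so each has at most $W+1$ members. The profit of a substitute differs by less than one from that of its late member. Hence all members of all lists have profit at most $W+h$.

*Number of calls.* Let $\nu(L)$ be the number of different runs $y$ in the members $(z,y)$ of $L$. Then $\nu(L_1),\nu(L_2)\le\nu(L)$ and $\nu(L^{q'})\le|H|$.

Members of one group with the same $y$ have the same type, and their profits differ by less than one. Since $L$ is thin, there are at most two of them. So a group with late members has at least $D/2$ different runs $y$ among its early members. There are at most $W+1\le\Xi$ groups, and the greedy bound gives $|H|\le\nu(L)W^{-\beta}$.

Since $W^{\beta J}\ge W^2>W+1$, every chain of recursive calls uses step 4(c) at most $J-1$ times. A call is determined by its node together with the depths and states at which 4(c) was used. There are therefore at most $s_t(1+h\sigma)^J$ calls. Each has at most $\sigma(2W+h+1)$ buckets, so a round records at most $\Xi$ sets.

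*Time for a round.* We bound the number of members of $L$ with a given predecessor. At a leaf there are at most two per state. Early members with the same predecessor belong to one group, so there are at most $D$. The index of a late member differs from that of its predecessor by at most one, so there are at most three per state of $t$.

The predecessors lie in at most $\sigma+1$ lists, each with $\tilde O(WD)$ kept pairs. Thus step 6 forms $\tilde O(WD^2)$ pairs, and this bound also covers the other steps. A round takes $\tilde O(s_tW^{1+2\beta})$ time.

*Length of predecessor chains.* Consider a call at a node of height at most $g$, from which step 4(c) can be used at most $i$ more times along any chain of calls. We claim that every member of $L$ reaches $Z$ in at most $(g+1)^{i+1}$ predecessor steps.

At a leaf one step suffices. By induction, an early member needs at most $1+g^{i+1}$ steps. A late member exists only if $i\ge1$. It passes through $L^{q'}$ and $L_2$ to $Z$ in at most $1+g^i+g^{i+1}\le(g+1)^{i+1}$ steps. This proves the claim. In particular, every member of $L_0$ reaches $\emptyset$ in at most $\Lambda$ steps.

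*Exchange.* Let $X$ be the predecessor of $Y=(z,y)$. Then $Y$ has a part $\bar X$ of the same type as $X$, with $w(X)\le w(\bar X)$ and $p(X)\ge p(\bar X)-2$. This part is $z$ at a leaf, $(z,y_1)$ for an early member, and $(z,y_1,y_2)$ for a late member. In the last case we use that $(z^*,y_1^*)$ is a representative of $(z,y_1)$, which holds by step 2.

By (1), for each $X'$ of the type of $X$ there is a $Y'$ of the type of $Y$ with

$$w(Y')-w(Y)\le w(X')-w(X),\qquad p(Y')-p(Y)\ge p(X')-p(X)-2.\tag{2}$$

After the round, greedily choose a set $F'\subseteq F$ that meets all recorded sets. Then $|F'|\le|F|W^{-\beta}$.

Let $x\in F$ and $y\in L_0$ with $x\notin\Gamma(y)$. Since $x\in\Gamma(\emptyset)$, the predecessor chain of $y$ contains some $X$ for which $(x,X)$ was formed and then discarded. Its bucket contains a kept pair $(x',X')$ with $x'\in F'$. This pair is no heavier than $(x,X)$ and has profit at least $p(x)+p(X)-1$. Applying (2) along the chain back to $y$ gives a run $y'$ at $t$ with state $q$ such that

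$$w(x')+w(y')\le w(x)+w(y),\qquad p(x')+p(y')\ge p(x)+p(y)-2\Lambda-1.\tag{3}$$

The run $y'$ need not belong to $A$. It is used only in the analysis.

*Repetition.* Put $F_0=F$. For $i=0,\dots,J-1$, perform a round with $F_i$ and let $F_{i+1}$ be its hitting set. Then $|F_J|\le(W+1)/W^2<1$, so $F_J$ is empty. From each round we output all pairs $(x,y)$ with $y\in L_0$ and $x\in\Gamma(y)$. If $A$ has members of profit above $W$, we take a lightest one $\hat y$ and also output $(x,\hat y)$ for all $x\in F$.

Let $x,y,v$ be as in the lemma, and put $v_i=v-i(\eta v+2\Lambda+2)$. Suppose that no output pair has weight at most $w(x)+w(y)$ and profit at least $v_J$. We show that for every $i\le J$ there are an object $x^{(i)}\in F_i$ and a run $y^{(i)}$ with state $q$ whose total weight is at most $w(x)+w(y)$ and whose total profit is at least $v_i$.

For $i=0$ take $(x,y)$. Given such a pair for $i<J$, replace $y^{(i)}$ by a member of $A$ covering it. The total profit is then at least $(1-\eta)v_i\ge v_i-\eta v$. This member has profit at most $W$, since otherwise $(x^{(i)},\hat y)$ would contradict our supposition. Replace it by its representative in $L_0$, losing at most one more unit.

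By the supposition, the resulting pair is not output in round $i$. So (3) gives the required pair for $i+1$. For $i=J$ this contradicts $F_J=\emptyset$. □

### 5.2 The Approximation Scheme

Lemma 3 multiplies the error by a constant, which would be too costly at every level of $T$. The next lemma combines $r$ covers with an error factor that does not depend on $r$.

**Lemma 4** *Suppose the profits are integers with total polynomial in $n/\varepsilon$, and let $r$ be a constant. Let $A_1,\dots,A_r$ be $\eta$-covers for given states at nodes $u_1,\dots,u_r$ with disjoint subtrees. A $(4J+2)\eta$-cover of the combined type, of size $\tilde O(1/\eta)$, can be computed in time $\tilde O\big(\sum_i(|A_i|+s_{u_i}\eta^{-1-2\beta})\big)$.*

**Proof:** Put $W=r\lceil J(2\Lambda+3)/\eta\rceil$. For each $M=1,2,4,\dots$, up to the first power of two that is at least the total profit, multiply all profits by $W/M$ and proceed as follows.

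Define $\bar p(X)=\min\{W,\lfloor p(X)\rfloor\}$. We build lists $E_0,\dots,E_r$, each with at most one member per value of $\bar p$, starting from $E_0=\{\emptyset\}$. To obtain $E_i$, split $E_{i-1}$ by $\bar p$ into the windows $[a,a+W/r)$ for $a=0,W/r,\dots,W$. Apply Lemma 3 to each window and $A_i$, giving a member $X$ of the window the profit $\bar p(X)-a$. Among all resulting configurations, keep a lightest one for each value of $\bar p$.

Consider a target $(y^{(1)},\dots,y^{(r)})$ with scaled profit at most $W$. Let $\pi_i$ be the profit of its first $i$ runs. We claim that $E_i$ contains some $X$ that is no heavier than these runs and satisfies $\bar p(X)\ge\pi_i-e_i$, where

$$e_0=0,\qquad e_i=e_{i-1}+J\eta\big(p(y^{(i)})+W/r\big)+J(2\Lambda+2)+1.$$

Take such an $X\in E_{i-1}$, and let its window start at $a$. For $X$ and $y^{(i)}$, the quantity $v$ in Lemma 3 satisfies

$$v\le W/r+p(y^{(i)}),\qquad a+v\ge\min\{W,\ \bar p(X)+p(y^{(i)})\}\ge\pi_i-e_{i-1}.$$

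The lemma therefore gives a configuration that is light enough and has profit at least $\pi_i-e_i+1$. Its value of $\bar p$ is at least $\pi_i-e_i$, which proves the claim.

Summation gives $e_r\le2J\eta W+rJ(2\Lambda+3)\le(2J+1)\eta W$. A target of positive profit has $W/2<\pi_r\le W$ for one choice of $M$, and then $e_r\le(4J+2)\eta\pi_r$. For a target of profit zero only the weight bound is needed. So the union of the lists $E_r$ over all $M$ is the required cover. The size and time bounds follow from $W=\tilde O(1/\eta)$. □

**Theorem 5** *For every fixed $\delta>0$ there is a constant $\gamma$ with the following property. Given $\varepsilon\in(0,1)$ and a tree-decomposition with $O(n)$ nodes and at most $S$ independent subsets per bag, a feasible solution of KCG with profit at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $O(S^\gamma(n/\varepsilon)^{1+\delta})$.*

*In particular, KCG has an FPTAS with running time $O((n/\varepsilon)^{1+\delta})$ for every fixed treewidth, and with running time $O(\omega^\gamma(n/\varepsilon)^{1+\delta})$ on chordal graphs.*

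**Proof:** Assume $\delta\le1$ and put $\beta=\delta/4$. Replace each $p_i$ by $\lfloor p_i/\mu\rfloor$, where $\mu=\varepsilon p_{\max}/(2n)$. The total profit is now at most $2n^2/\varepsilon$.

Let $C=4J+2$ and $\eta_i=(\varepsilon/2)C^{-i}$. Since $h=O(\log n)$ and $C$ depends only on $\beta$, there is a constant integer $d$ with $C^{\lceil h/d\rceil}=O(n^\beta)$. For each inner node at depth $id$ and each of its states we compute an $\eta_i$-cover, in order of decreasing $i$. At a leaf, the unique run with a given state is a cover for every accuracy.

Let $t$ be an inner node at depth $id$. Its *frontier* consists of its descendants at depth $(i+1)d$ and the leaves of $T(t)$ at smaller depth. The frontier has at most $2^d$ nodes. Enumerate all assignments of states to the nodes from $t$ down to the frontier that obey the rules. There are at most $\sigma^{2^{d+1}}$ of them.

For each assignment, apply Lemma 4 to the $\eta_{i+1}$-covers at the frontier, and complete the resulting configurations to runs at $t$. Every run at $t$ follows one of these assignments. Taking unions therefore gives an $\eta_i$-cover for each state of $t$, of size $\tilde O(n^\beta/\varepsilon)$.

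*Quality.* Return a most profitable run of weight at most $c$ from the covers at the root. Weights were never rounded, so the solution is feasible. Its original profit is at least

$$(1-\varepsilon/2)(\mathrm{OPT}-n\mu)\ge(1-\varepsilon)\mathrm{OPT}.$$

*Time Complexity.* Node $t$ takes $\tilde O(s_t(n^\beta/\varepsilon)^{1+2\beta})$ time, and $\sum_ts_t\le(h+1)s=\tilde O(n)$. The total is $\tilde O((n/\varepsilon)^{1+3\beta})$. The logarithmic factors are absorbed by a further factor $(n/\varepsilon)^\beta$. The two special cases follow with $S=2^{k+1}$ and $S=\omega+1$. □

For chordal graphs with large cliques, one can instead apply Theorem 4 directly to the rounded profits. For fixed $\delta\in(0,1/2]$ this gives an FPTAS with running time $n^{O(\log(1/\delta))}\varepsilon^{-1-\delta}$.

**Remark.** A known lower bound limits further progress on the exponents of $U$ and $1/\varepsilon$. Abboud, Bringmann, Hermelin and Shabtay [1] proved that, under the Strong Exponential Time Hypothesis, Subset Sum with $n$ numbers and target $c$ cannot be solved in time $2^{o(n)}c^{1-\delta}$ for any $\delta>0$. Subset Sum is the case of KCG with no edges and $p_i=w_i$, and accuracy $\varepsilon=1/(2c)$ solves it exactly. Under this hypothesis, neither graph class admits an exact algorithm with running time $n^{O(1)}U^{1-\delta}$ or an FPTAS with running time $n^{O(1)}(1/\varepsilon)^{1-\delta}$.
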